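# Exact and asymptotically exact concentration bounds for sums of independent sub-exponential random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinelis's Bernstein-type bound for sums of independent zero-mean sub-exponential random variables has a Gaussian zone and an exponential zone. We show that in the Gaussian zone, apart from two end pieces that cannot be dispensed with, the best possible bound is exactly a normal tail. We also find the best possible bound in both zones up to a relative error of optimal order. In the exponential zone the asymptotically extremal laws are Poisson.

*Keywords:* Bernstein-type bounds, sub-exponential random variables, exact bounds, missing factor. *MSC:* 60E15, 60F10.

## 1. Known tail bounds for sums of independent sub-exponential random variables: Review

Let $\psi(u):=e^u-1-u$ for real $u$. For a random variable (r.v.) $X$ and $\varepsilon>0$, put
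$$\|X\|_{\psi;\varepsilon}:=\inf\{t>0:\mathsf E\psi(|X|/t)\le\varepsilon\}.$$
Throughout, $X_1,\dots,X_n$ are independent zero-mean r.v.'s with sum $S_n$. For $x,b>0$, let
$$I(x,b):=\begin{cases}x^2/(4b)&\text{if }x\le2b\quad\text{(the Gaussian zone)},\\ x-b&\text{if }x\ge2b\quad\text{(the exponential zone)}.\end{cases}$$
The main result of Pinelis [11, Theorem 2.$\varepsilon$] reads as follows.

**Theorem A.** *Suppose that $B^2:=\varepsilon\sum_i\|X_i\|_{\psi;\varepsilon}^2\in(0,\infty)$, and let $M:=\max_i\|X_i\|_{\psi;\varepsilon}$. Then for all $x>0$*
$$\mathsf P(S_n\ge x)\le\exp\{-I(x/M,B^2/M^2)\}.$$

We normalize so that $M=1$ and write $b:=B^2$. Since
$$\psi(hu)\le h^2\psi(u)\quad\text{for }h\in[0,1],\ u\ge0,\tag{1}$$
the hypothesis of Theorem A implies
$$\sum_i\mathsf E\psi(|X_i|)\le b.\tag{2}$$
Only the weaker condition (2) will be assumed. Let $T(x,b)$ be the supremum of $\mathsf P(S_n\ge x)$ over all $n$ and all $X_1,\dots,X_n$ satisfying (2). The aim of this paper is to compute $T$. We write
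$$\sigma:=\sqrt{2b},\qquad z:=x/\sigma,$$
and denote the standard normal density and tail by $\varphi$ and $\bar\Phi$.

Two examples give lower bounds on $T$. If the $X_i$ are symmetric with values $\pm a_n$, where $n\psi(a_n)=b$, then $S_n$ converges in law to $N(0,\sigma^2)$. Hence
$$T(x,b)\ge\bar\Phi(z).\tag{3}$$
Next, let $\eta>0$ and $\lambda\psi(\eta)=b$. Take centered Bernoulli$(\lambda/n)$ r.v.'s, multiplied by the number $c_n>0$ for which $n\mathsf E\psi(|X_1|)=b$. Then $c_n\to\eta$, and so
$$T(x,b)\ge\mathsf P\big(\eta(N_\lambda-\lambda)>x\big),\tag{4}$$
where $N_\lambda$ is Poisson with mean $\lambda$. Both examples fit Theorem A with $\varepsilon=b/n$, $M=1$ and $B^2=b$. So the optimality statements below also hold among all bounds that depend only on $x$ and the quantities $B,M$ of Theorem A.

Exponential bounds typically miss a factor of order $1/z$. Talagrand [15] restored this factor for bounded summands. Bentkus [1] and Pinelis [10] compared tails of sums of r.v.'s bounded from above with binomial and Poisson–normal tails, up to constant factors greater than $1$. For weighted Rademacher sums, the best constant in the comparison with the normal tail is $3.17\ldots$ [2].

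The closest work on unbounded summands is that of Fan, Grama and Liu [6]. Under Bernstein's moment condition on each summand, they obtain a normal tail with a reduced argument, multiplied by a factor greater than $1$. Their condition does not follow from (2) with any fixed parameter. More recent papers give bounds mixing Orlicz norms with variances [13] and sharp convex-order comparisons with Laplace laws [5, 8]. None of these results determines $T$, even asymptotically, and we know of no improvement of Theorem A under its own hypothesis.

We shall use three known facts.

* **Berry–Esseen inequality** [14]. If independent r.v.'s $\xi_i$ have total variance $s^2>0$, then the Kolmogorov distance between their sum and the normal law with the same mean and variance is at most $0.56\,s^{-3}\sum_i\mathsf E|\xi_i-\mathsf E\xi_i|^3$.
* **Re-centering inequality** [9, Theorem 2.3]. For any integrable r.v. $\xi$, one has $\mathsf E|\xi-\mathsf E\xi|^3\le1.316\,\mathsf E|\xi|^3$.
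* **Bound on the Mills ratio** [3]. For $t\ge0$,
$$r(t):=\frac{\bar\Phi(t)}{\varphi(t)}=\int_0^\infty e^{-tu-u^2/2}\,du\ge\frac2{t+\sqrt{t^2+4}}\ge\frac1{\sqrt{t^2+2}}.\tag{5}$$

Like [15, 6], we rely on Cramér's change of measure. Below, $u_\pm:=\max(\pm u,0)$, $\ln_+u:=(\ln u)_+$, and $C$ denotes positive universal constants, possibly different in different places.

## 2. An explicit improvement in both zones: using a covariance inequality

Our first result improves Theorem A strictly for every $x>0$. It is also a step toward the exact bound of Section 3.

**Theorem 1.** *For all $x,b>0$,*
$$T(x,b)\le\frac{e^{-I(x,b)}}{\sqrt{1+\frac16\min\big(\frac{x^2}{4b},\,b\big)}}.$$

The proof rests on two lemmas. The first is an inequality of Kolmogorov–Rogozin type [12, 7], with an exponential weight in place of an interval. Its proof adapts the concentration argument of Stein's method; cf. [4].

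Let $g(t):=e^{-t}\mathbf 1\{t\ge0\}$. Given a real $x$ and independent r.v.'s $Y_1,\dots,Y_n$ with sum $S$ and independent copies $Y_i'$, put
$$Q:=\mathsf Eg(S-x),\qquad U_i:=\mathsf E\big[(1-e^{Y_i-Y_i'})_+^2\,\big|\,Y_i\big],\qquad U:=\sum_iU_i,\qquad v:=\mathsf EU.$$

**Lemma 1.** *One has $Q\le(1+v/2)^{-1/2}$. Moreover,*
$$vQ\le\tfrac12\mathsf E|W|+\sqrt{\operatorname{Var}U}\tag{6}$$
*for some sum $W$ of independent zero-mean r.v.'s with values in $[-1,1]$ such that $\operatorname{Var}W\le v$.*

*Proof.* Let $w(u):=(1-e^{-|u|})\operatorname{sign}u$, $\xi_i:=\mathsf E[w(Y_i-Y_i')\mid Y_i]$ and $W:=\sum_i\xi_i$. Then $\mathsf E\xi_i=0$ and $|\xi_i|\le1$. Let $\xi_i'$ be the same function of $Y_i'$ as $\xi_i$ is of $Y_i$. Since $w$ is odd,
$$2\mathsf E\xi_i^2=\mathsf E\,w(Y_i-Y_i')(\xi_i-\xi_i')\le\sqrt{2\mathsf EU_i}\,\sqrt{2\mathsf E\xi_i^2}.$$
Thus $\operatorname{Var}W\le v$.

Let $f(s):=(1-e^{x-s})_+$. For $u\ge0$ we have $f(s+u)-f(s)\ge w(u)g(s-x)$. Exchanging $Y_i$ and $Y_i'$ on the event $\{Y_i>Y_i'\}$, we get
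$$\mathsf Ef(S)\xi_i=\mathsf E\big[f(S+Y_i'-Y_i)-f(S)\big]\,w(Y_i'-Y_i)\mathbf 1\{Y_i'>Y_i\}\ge\mathsf Eg(S-x)U_i.$$
Sum over $i$ and use $\operatorname{Var}g(S-x)\le Q(1-Q)$ to obtain
$$vQ\le\mathsf Ef(S)W+\sqrt{Q(1-Q)\operatorname{Var}U}.\tag{7}$$
As $0\le f\le1$, this implies (6).

Next, $\operatorname{Var}U\le v$ because $0\le U_i\le1$, and $\mathsf Ef(S)W\le\sqrt{v\operatorname{Var}f(S)}$. If $Q\le1/2$, then (7) gives $vQ^2\le1\le2(1-Q^2)$. If $Q>1/2$, then $\mathsf Ef(S)\le1-Q<1/2$, so that $\operatorname{Var}f(S)\le Q(1-Q)$. In that case (7) gives $vQ^2\le4Q(1-Q)\le2(1-Q^2)$. In both cases $Q^2(1+v/2)\le1$. ∎

Suppose now that the $Y_i$ are zero-mean, with $\beta_i:=\mathsf E\psi(|Y_i|)<\infty$. Put
$$m_i:=\mathsf Ee^{Y_i}\in[1,1+\beta_i],\qquad D_i:=\beta_i-\ln m_i\ge0,\qquad\beta:=\sum_i\beta_i,\qquad D:=\sum_iD_i.$$
Define $d\mathsf P^*:=\prod_i(e^{Y_i}/m_i)\,d\mathsf P$; the $Y_i$ remain independent under $\mathsf P^*$. **From here on, $Q$, $U_i$, $U$ and $v$ are computed under $\mathsf P^*$.** Then
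$$\mathsf P(S\ge x)=e^{\beta-x-D}Q.\tag{8}$$

The second lemma shows that if $v$ is small, then $D$ is large. Let $\chi(u):=\psi(u)+\psi(-u)=2(\cosh u-1)$, so that $\psi(|u|)\le\chi(u)\le2\psi(|u|)$.

**Lemma 2.** *One has*
$$v\ge\beta/2-6D,\qquad v\ge\sum_i\mathsf E\chi(Y_i)-8D-4\sqrt{\beta D},\qquad\operatorname{Var}^*U\le128D.$$

*Proof.* By additivity and the Cauchy–Schwarz inequality, it suffices to consider one summand, so we drop the index $i$. Put
$$\kappa:=\mathsf E\chi(Y),\qquad\bar m:=\mathsf Ee^{-Y}\ge1,\qquad\Delta:=1+\beta-m=2\mathsf E(\sinh Y_--Y_-).$$
Then
$$D=\beta-\ln(1+\beta)-\ln\Big(1-\frac\Delta{1+\beta}\Big)\ge\frac{\beta^2/2+\Delta}{1+\beta}.\tag{9}$$
With $Y'$ an independent copy of $Y$ under $\mathsf P$,
$$m^2v=\mathsf E\,e^{2Y'}\chi(Y-Y')\mathbf 1\{Y'<Y\}\ge\tfrac12\mathsf E\chi(Y-Y')-\mathsf E(1-e^{-2Y'_-})\chi(Y+Y'_-).$$
The first term on the right equals $m\bar m-1\ge m+\bar m-2=\kappa$. For the second term we use two inequalities, valid for $u\ge0$:
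$$\mathsf E\chi(Y+u)=\chi(u)+(m-1)e^u+(\bar m-1)e^{-u}\le\chi(u)+\kappa e^u,$$
$$(1-e^{-2u})\chi(u)\le12(\sinh u-u).$$
The latter holds because the derivative of its left side is $\chi(u)[2e^{-2u}+(1+e^{-u})^2]\le6\chi(u)$. So the second term is at most
$$6\Delta+2\kappa\,\mathsf E\sinh Y_-=6\Delta+\kappa(\mathsf E|Y|+\Delta).$$
As $\mathsf E|Y|\le\sqrt{2\beta}$ and $m\le1+\beta$, we obtain
$$(1+\beta)^2v\ge\kappa\big(1-\sqrt{2\beta}-\Delta\big)-6\Delta.$$
Since $v\ge0$, this remains true with $\kappa$ replaced by any number $\theta\beta\in[0,\kappa]$. Here $\theta\le2$, and rearranging gives
$$\theta\beta-v\le\frac{2\theta\beta^2+6\Delta+\theta\sqrt2\,\beta^{3/2}}{1+\beta}.$$
Taking $\theta=1$ and using (9) and $\sqrt2\,\beta^{3/2}\le\beta/2+\beta^2$, we get the first claim. Taking $\theta\beta=\kappa$ and using $\sqrt2\,\beta^{3/2}/(1+\beta)\le2\sqrt{\beta D}$, which follows from (9), we get the second.

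Finally, $(1-e^{y-y'})_+\le(1-e^{-y'})_++(1-e^y)_+$, and $\mathsf E^*(1-e^{-Y})_+^2=\mathsf E\chi(Y_+)/m\le2\beta$. Hence $U\le4\beta+2(1-e^Y)_+^2$, and
$$\mathsf E^*U^2\le32\beta^2+8\mathsf EY_-^3\le32\beta^2+24\Delta\le64(1+\beta)D.$$
This proves the third claim for $\beta\le1$. For $\beta>1$, (9) gives $\mathsf E^*U^2\le1\le4D$. ∎

*Proof of Theorem 1.* If $x\le2b$, multiply the $X_i$ by $h=x/(2b)$. By (1),
$$T(x,b)\le T(z^2,z^2/2).\tag{10}$$
So we may assume that $x\ge2b$. Take $Y_i=X_i$. By Lemma 2, $1+\beta/6\le1+v/3+2D\le(1+v/2)e^{2D}$. Therefore, by (8) and Lemma 1,
$$\mathsf P(S_n\ge x)\le e^{\beta-x}(1+\beta/6)^{-1/2}.$$
The right side increases in $\beta$, and $\beta\le b$. ∎

## 3. The exact bound in the Gaussian zone: using a tilt adapted to the summands

The following is the main result.

**Theorem 2.** *If*
$$x-z^2\ge100\big(1+\ln_+(1/z^2)\big),\tag{11}$$
*then*
$$T(x,b)=\bar\Phi(z).$$
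*In particular, in the notation of Theorem A,*
$$\mathsf P(S_n\ge x)\le\bar\Phi\Big(\frac x{\sqrt2\,B}\Big)\qquad\text{whenever}\qquad\frac xM-\frac{x^2}{2B^2}\ge100\Big(1+\ln_+\frac{2B^2}{x^2}\Big),$$
*and no smaller function of $x,B,M$ is a valid bound there.*

So $e^{-z^2/2}$ in Theorem A is replaced by the normal tail itself, with no constant factor and no remainder. The Gaussian zone is $0<x\le\sigma^2$. For $\sigma\ge101$, condition (11) holds whenever
$$200\ln\sigma\le x\le\sigma^2-101.\tag{12}$$
Proposition 1 below shows that both ends of this range are of the right form.

The idea of the proof is that the error of the normal approximation, and the loss in (2) caused by the summands not being infinitesimal, are governed by the same function:
$$\rho(u):=u(e^u-1)-2\psi(u)=\sum_{k\ge3}\frac{(k-2)u^k}{k!},\qquad u\ge0.$$
The next lemma bounds the error.

**Lemma 3.** *Let $Y_i$ be independent zero-mean r.v.'s with sum $S$. Suppose that $\zeta>0$, $\zeta^2=2\sum_i\mathsf E\psi(|Y_i|)$, and $R:=\sum_i\mathsf E\rho(|Y_i|)\le0.0272\,\zeta^2$. Then*
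$$\mathsf P(S\ge\zeta^2)\le\bar\Phi(\zeta)+95\,\varphi(\zeta)R/\zeta^3.$$

*Proof.* By (8) with $x=\zeta^2$, it suffices to show that
$$\sqrt{2\pi}\,Q\le r(\zeta)+95R/\zeta^3.\tag{13}$$

*Step 1: conditioning on the large summands.* We have $u^3\le6\rho(u)$ and $e^{-u}\rho(u)=\int_0^ut(u-t)e^{-t}\,dt$. The latter shows that $u^3e^u/\rho(u)$ increases and $ue^u/\rho(u)$ decreases. At $u=1$ both ratios equal $e/(3-e)<9.65$.

Let $\eta_i:=\mathbf 1\{Y_i>1\}$, $R'':=\sum_i\mathsf E\rho(|Y_i|)\eta_i$ and $R':=R-R''$. Since $m_i\ge1$, it follows that
$$\sum_i\mathsf E^*|Y_i|^3(1-\eta_i)\le9.65R',\qquad\sum_i\mathsf E^*\eta_i\le\sum_i\mathsf E^*Y_i\eta_i\le9.65R''.\tag{14}$$

Let $\mathcal G$ be generated by $Y_1\eta_1,\dots,Y_n\eta_n$. Let $A_i$ have the $\mathsf P^*$-law of $Y_i$ given $Y_i\le1$. Under $\mathsf P^*$, given $\mathcal G$, the $Y_i$ are independent: those with $\eta_i=1$ are constants, and the others are distributed as $A_i$. Put
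$$a:=\mathsf E^*(S\mid\mathcal G)-\zeta^2,\qquad s^2:=\sum_i(1-\eta_i)\operatorname{Var}A_i,\qquad\gamma:=\sum_i(1-\eta_i)\mathsf E|A_i-\mathsf EA_i|^3.$$
By (14) and the re-centering inequality,
$$\mathsf E^*\gamma\le12.7R'.\tag{15}$$

Next, $\mathsf E^*Y_i=\mathsf EY_i(e^{Y_i}-1)/m_i\ge0$, and so
$$\mathsf E^*S\le\sum_i\mathsf E|Y_i|(e^{|Y_i|}-1)=\zeta^2+R.$$
Also $\mathsf EA_i\le\mathsf E^*Y_i$. Hence $a\le R+\sum_iY_i\eta_i$, and
$$\mathsf E^*a_+\le R+9.65R''.\tag{16}$$

*Step 2: the conditional variance.* Let $R_i:=\mathsf E\rho(|Y_i|)$ and $u_i:=(2\beta_i-14R_i)_+$. We claim that
$$u_i\le1/27\qquad\text{and}\qquad u_i\le\operatorname{Var}A_i.\tag{17}$$
Fix $i$, and let $\tau:=(6R_i)^{1/3}$ and $\alpha:=\mathsf EY_i^2$. Then $\mathsf E|Y_i|^k\le\tau^k$ for $k=1,2,3$, and $2\beta_i\le\alpha+2R_i$. So
$$2\beta_i-14R_i\le\alpha-2\tau^3\le\tau^2-2\tau^3\le1/27.$$
If $\tau\ge1/2$, then $u_i=0$. Suppose that $\tau<1/2$, so that $m_i\le1+\beta_i\le1+\tau$. Let $c:=\mathsf EA_i$. Since $e^y\mathbf 1\{y\le1\}\ge1-|y|$ for all real $y$,
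$$\begin{aligned}(1+\tau)\operatorname{Var}A_i&\ge\mathsf E(Y_i-c)^2(1-|Y_i|)\ge\alpha-\tau^3-2|c|\tau^2+c^2/2\\&\ge\alpha-\tau^3-2\tau^4\ge(1+\tau)(\alpha-2\tau^3).\end{aligned}$$
This proves (17). Consequently,
$$s^2\ge\zeta^2-14R-J,\qquad\text{where }J:=\sum_iu_i\eta_i.$$

By (14) and (17), $\mathsf E^*J\le0.36R''\le0.01\zeta^2$ and $\operatorname{Var}^*J\le0.0133R''$. Let $F:=\{J>0.04\zeta^2\}$. The inequalities of Markov and Chebyshev give
$$\mathsf P^*(F)\le\min\big(9R''/\zeta^2,\ 16R''/\zeta^4\big)\le12R''/\zeta^3.\tag{18}$$
Outside $F$ we have $s^2\ge(1-0.3808-0.04)\zeta^2$, whence $s\ge0.76\zeta$.

*Step 3: normal approximation.* Let $Z$ be standard normal. For fixed $a$ and $s>0$,
$$\sqrt{2\pi}\,\mathsf Eg(a+sZ)=\frac1s\int_0^\infty e^{-t}e^{-(t-a)^2/(2s^2)}\,dt\le r(s)+\frac{a_+}{s^3}.$$
Indeed, the middle expression equals $r(s)$ at $a=0$, increases for $a\le0$, and has derivative at most $s^{-3}\int_0^\infty te^{-t}dt$ for $a\ge0$. By the integral in (5), $0\le-r'(t)\le t^{-2}$, so that
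$$r(s)\le r(\zeta)+\frac{(\zeta^2-s^2)_+}{s\zeta(s+\zeta)}.$$

The function $g$ is a probability mixture of indicators of intervals. So the Berry–Esseen inequality, applied conditionally, bounds the error of replacing $S-\zeta^2$ by $a+sZ$ in $\mathsf E^*[g(S-\zeta^2)\mid\mathcal G]$ by $1.12\gamma/s^3$. Outside $F$ we therefore have
$$\sqrt{2\pi}\,\mathsf E^*[g(S-\zeta^2)\mid\mathcal G]\le r(\zeta)+\frac{2.28(a_++2.81\gamma)+0.75(14R+J)}{\zeta^3}.$$
On $F$ we use $g\le1$. By (15), (16) and (18),
$$\begin{aligned}\zeta^3\big(\sqrt{2\pi}\,Q-r(\zeta)\big)&\le2.28(R+9.65R''+35.7R')+10.5R+0.27R''+30.1R''\\&\le95R'+66R''.\end{aligned}$$
This gives (13). ∎

*Proof of Theorem 2.* In view of (3), we need only the upper bound. We may assume equality in (2). Indeed, any slack can be taken up by one more symmetric summand that vanishes with probability arbitrarily close to $1$. Let $L:=1+\ln_+(1/z^2)$. Note that (11) implies $x<\sigma^2$.

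*Step 1: the choice of the tilt.* The function
$$K(h):=\frac2{h^2}\sum_i\mathsf E\psi(h|X_i|)=2\sum_i\mathsf EX_i^2\int_0^1(1-t)e^{th|X_i|}\,dt$$
is continuous, increasing and log-convex on $[0,1]$, with $K(1)=\sigma^2$. Choose $h\in(0,1)$ so that $hK(h)=x$. Put $Y_i:=hX_i$ and $\zeta:=\sqrt{hx}$. Then
$$\zeta^2=2\sum_i\mathsf E\psi(|Y_i|),\qquad\{S_n\ge x\}=\{S\ge\zeta^2\},\qquad\frac{\zeta^2}{z^2}=\frac{K(1)}{K(h)}\ge1.$$
With $R$ as in Lemma 3, we have $K'(h)/K(h)=2R/(h\zeta^2)$. By log-convexity, $2\ln(\zeta/z)\ge(1-h)K'(h)/K(h)$. Since $(1-h)/h=(x-\zeta^2)/\zeta^2$, this means that
$$R\le\frac{\zeta^4\ln(\zeta/z)}{x-\zeta^2}.\tag{19}$$

*Step 2: a counterexample has $\zeta$ close to $z$.* Suppose that $\mathsf P(S_n\ge x)>\bar\Phi(z)$. Theorem 1, applied to the $Y_i$, and (5) give
$$\frac{\varphi(z)}{\sqrt{z^2+2}}<\frac{e^{-\zeta^2/2}}{\sqrt{1+\zeta^2/12}}.$$
In terms of $\delta:=\zeta^2-z^2\ge0$, this says that
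$$e^\delta<24\pi\,\frac{z^2+2}{z^2+\delta+12}.\tag{20}$$
The right side of (20) increases in $z^2$. On the other hand, $2\zeta^2\ln(\zeta/z)=(z^2+\delta)\ln(1+\delta/z^2)$ increases in $\delta$ and decreases in $z^2$. In the following table, the second row comes from (20) at the right end of each interval. The third row then comes from the left end.

| range of $z^2$ | $[1,1.5]$ | $[1.5,3]$ | $[3,10]$ | $[10,\infty)$ |
|---|---|---|---|---|
| upper bound on $\delta$ | 2.8 | 3.05 | 3.57 | 4.33 |
| upper bound on $2\zeta^2\ln(\zeta/z)$ | 5.08 | 5.05 | 5.16 | 5.16 |

If $z<1$, then $\delta<2.8$ and $\zeta^2<3.8$, so that $2\zeta^2\ln(\zeta/z)\le5.08+3.8\ln(1/z^2)$. Thus, in all cases,
$$\zeta^2\ln(\zeta/z)\le2.6L\qquad\text{and}\qquad x-\zeta^2\ge100L-4.33\ge95.6L.$$

*Step 3: the loss outweighs the error.* By (19), $R\le(2.6/95.6)\zeta^2\le0.0272\zeta^2$. So Lemma 3 applies, and with (19) it yields
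$$\mathsf P(S_n\ge x)\le\bar\Phi(\zeta)+\frac{\zeta\varphi(\zeta)\ln(\zeta/z)}L.$$
For $t\ge z$,
$$\frac d{dt}\big[t\varphi(t)\ln(t/z)\big]=\varphi(t)\big[1+(1-t^2)\ln(t/z)\big]\le L\varphi(t).$$
Integrating over $[z,\zeta]$, we get $\zeta\varphi(\zeta)\ln(\zeta/z)\le L(\bar\Phi(z)-\bar\Phi(\zeta))$. Hence $\mathsf P(S_n\ge x)\le\bar\Phi(z)$, a contradiction. ∎

**Proposition 1.** *If $0<x\le\ln(1+\sigma^2/2)$ or $x\ge\sigma^2+1$, then $T(x,b)>\bar\Phi(z)$.*

Thus, in (12), the left end is optimal up to a constant factor, and the right end is optimal up to an additive constant.

*Proof.* In the first case $\psi(x)\le b$, and one symmetric summand with values $\pm x$ gives $T\ge1/2$.

In the second case, consider $\sqrt{\sigma^2-2\lambda\psi(\eta)}\,Z+\eta(N_\lambda-\lambda)$, with $Z$ standard normal and independent of $N_\lambda$. By the examples leading to (3) and (4), its continuous law is a weak limit of laws of sums satisfying (2). Let $u(t):=\bar\Phi((x-t)/\sigma)$. At $\lambda=0$, the tail of this law at $x$ equals $\bar\Phi(z)$, and its derivative in $\lambda$ is
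$$u(\eta)-u(0)-\eta u'(0)-\psi(\eta)u''(0)=\frac{\eta^3}6\,\frac{x^2-\sigma^2x-\sigma^2}{\sigma^4}\,u'(0)+O(\eta^4).$$
For $x\ge\sigma^2+1$ and small $\eta>0$, this is positive. ∎

## 4. The asymptotically exact bound in both zones: using Poisson laws

For $y>0$, let
$$p(y):=\frac{y(e^y-1)}{\psi(y)},\qquad q(y):=\frac{\chi(y)}{\psi(y)}\in[1,2].$$
Both functions extend analytically to $0$, with $p(0)=q(0)=2$ and $p'(0)=1/3$. For $y>0$, the number $yp'(y)$ is the variance of the law with weights proportional to $y^k/k!$, $k\ge2$. So $p'>0$, and $p$ maps $[0,\infty)$ onto $[2,\infty)$. Define
$$V=V(x,b):=\begin{cases}x^2/(2b)&\text{if }x\le2b,\\ b\,q(y),\ \text{ where }p(y)=x/b,&\text{if }x\ge2b.\end{cases}$$
In the exponential zone, $b\le V\le2b$.

**Theorem 3.** *There is a universal constant $C$ such that for all $x,b>0$*
$$\Big|\,T(x,b)\,e^{I(x,b)}\sqrt{2\pi V}-1\Big|\le\frac CV.$$

So the factor missing from Theorem A is $1/\sqrt{2\pi V}$ in both zones. The order $1/V$ of the error cannot be improved, by Theorem 2 and the expansion $z\,r(z)=1-z^{-2}+O(z^{-4})$.

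Two more lemmas are needed. The first is a standard application of Stein's method.

**Lemma 4.** *Let $W$ be a sum of independent zero-mean r.v.'s with values in $[-1,1]$. If $v>0$ and $\operatorname{Var}W\le v$, then $\mathsf E|W|\le\sqrt{2v/\pi}+12/\sqrt v$.*

*Proof.* By Jensen's inequality, we may add summands so that $\operatorname{Var}W=v$. Rescale so that $W=\sum_i\xi_i$ has variance $1$ and $|\xi_i|\le\delta:=v^{-1/2}$. Let $c:=\sqrt{2/\pi}$ and $f(t):=(c\,r(|t|)-1)\operatorname{sign}t$. Then $f'$ is Lipschitz, and $f'(t)-tf(t)=|t|-c$. By (5), the function $f''(t)=c\,r''(|t|)\operatorname{sign}t$ is odd and has total variation $4$.

For $|t|\le\delta$, the Kolmogorov distance between $W-\xi_i+t$ and $N(0,1)$ is at most $0.56\delta+2\delta/\sqrt{2\pi}\le1.5\delta$. Hence $|\mathsf Ef''(W-\xi_i+t)|\le6\delta$, so that $f_i(t):=\mathsf Ef'(W-\xi_i+t)$ is $6\delta$-Lipschitz on $[-\delta,\delta]$. Moreover,
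$$\mathsf Ef'(W)=\mathsf Ef_i(\xi_i),\qquad\mathsf E\xi_if(W)=\mathsf E\,\xi_i^2\int_0^1f_i(u\xi_i)\,du.$$
Therefore
$$\mathsf E|W|-c=\sum_i\big[\mathsf E\xi_i^2\,\mathsf Ef'(W)-\mathsf E\xi_if(W)\big]\le12\delta^2.$$
Undoing the rescaling completes the proof. ∎

The next lemma is the reason why a single jump size is extremal.

**Lemma 5.** *For each $y\ge0$ there are $a_1\in[0,C]$ and $a_2\ge0$ such that $a_1-a_2p(y)=q(y)$ and*
$$\chi(u)\ge a_1\psi(u)-a_2u(e^u-1)\qquad\text{for all }u\ge0.$$

*Proof.* Take $a_2:=-q'(y)/p'(y)$ and $a_1:=q(y)+a_2p(y)$. These are continuous in $y\ge0$, so we may assume that $y>0$. The function
$$H(u):=\chi(u)-a_1\psi(u)+a_2u(e^u-1)$$
has zeros of order at least two at $0$ and at $y$. It is a nontrivial linear combination of $e^{-u},1,u,e^u,ue^u$. By Rolle's theorem, it has at most four real zeros, counted with multiplicity. So $H$ does not change sign. Since $H(u)\to\infty$ as $u\to-\infty$, we have $H\ge0$.

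Letting $u\to\infty$ shows that $a_2\ge0$. Dividing $H(u)$ by $\psi(u)$ and letting $u\to0$, we get $a_2(p(y)-2)\le2-q(y)\le1$. Hence $a_1\le2+p(y)/(p(y)-2)$, which is bounded for $y\ge1$. On $[0,1]$, $a_1$ is bounded by continuity. ∎

*Proof of Theorem 3.* Since $0\le Te^I\le1$, we may assume that $V$ exceeds a large universal constant.

*Upper bound.* By (10), we may assume that $x\ge2b$. Let $\Psi(h):=\sum_i\mathsf E\psi(h|X_i|)$, and let $h\in(0,1]$ minimize $\Psi(h)-hx$ on $[0,1]$. Then $\Psi'(h)\le x$, with equality if $h<1$; at $h=1$ the left derivative is meant. Put $Y_i:=hX_i$, so that $\beta=\Psi(h)$, and let
$$d:=(b-x)-(\beta-hx)\ge0.$$

If $h<1$, the Cauchy–Schwarz inequality gives $x^2\le\Psi''(h)\sum_i\mathsf E\chi(Y_i)\le2b\,\Psi''(h)$. As $\Psi''$ increases,
$$d\ge\tfrac12(1-h)^2\Psi''(h)\ge(1-h)^2x^2/(4b).$$
So, whether or not $h<1$,
$$b-\beta=d+(1-h)x\le d+2\sqrt{bd}.$$
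By Lemma 5 with $p(y)=x/b$,
$$\sum_i\mathsf E\chi(Y_i)\ge a_1\beta-a_2h\Psi'(h)\ge a_1\beta-a_2x=V-a_1(b-\beta).$$

Let $t:=d+D$. By (8) with $hx$ in place of $x$, we have $\mathsf P(S_n\ge x)=e^{b-x}e^{-t}Q$. If $t\ge\ln V$, then $e^{-t}Q\le1/V\le(2\pi V)^{-1/2}$. Otherwise, Lemma 2 and the inequalities $\beta\le b\le V$ give
$$v\ge V\big(1-C\sqrt{t/V}\,\big)\ge V/2.$$
By (6) and Lemmas 2 and 4,
$$Q\le\frac1{\sqrt{2\pi v}}+\frac6{v^{3/2}}+\frac{\sqrt{128t}}v\le\frac{1+C\sqrt{t/V}+C/V}{\sqrt{2\pi V}}\le\frac{1+t+C/V}{\sqrt{2\pi V}}.$$
Thus $e^{-t}Q\le(1+C/V)/\sqrt{2\pi V}$, as required.

*Lower bound.* For $x\le2b$, it follows from (3) and (5). Let now $x>2b$ and $p(y)=x/b$. Put $\mu:=be^y/\psi(y)$, so that $V=\mu(1-e^{-y})^2\le\mu$, and let $k:=\lceil\mu\rceil$.

The function $\eta\mapsto b/\psi(\eta)+x/\eta$ decreases, tends to $\infty$ as $\eta\downarrow0$, and equals $\mu$ at $y$. So it equals $k$ at some $\eta\in(0,y]$. Put $\lambda:=b/\psi(\eta)$, so that $\eta(k-\lambda)=x$. Applying (4) with jump sizes decreasing to $\eta$, we get $T(x,b)\ge\mathsf P(N_\lambda\ge k)$. With $\nu:=\lambda e^\eta$, this reads
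$$T(x,b)\ge e^{b-x}\sum_{j\ge0}e^{-j\eta}\,\mathsf P(N_\nu=k+j).\tag{21}$$

Since $u/\psi(u)$ decreases, $\eta k\ge y\mu$, and so $y/\eta\le1+1/\mu$. Next, $e^{-u}\psi(u)$ increases, whereas $e^{-u}\psi(u)/u^2=\int_0^1se^{-us}ds$ decreases. Hence $\mu\le\nu\le\mu(y/\eta)^2\le\mu+3$. By Stirling's formula,
$$\mathsf P(N_\nu=k)\ge(1-C/\mu)/\sqrt{2\pi\mu}.$$
Also,
$$\frac{\mathsf P(N_\nu=k+j)}{\mathsf P(N_\nu=k)}\ge\prod_{i=1}^j\frac\mu{\mu+1+i}\ge1-\frac{2j^2}\mu.$$
Finally, $e^{-j\eta}\ge e^{-jy}$ and $\sum_jj^2e^{-jy}\le2(1-e^{-y})^{-3}$. So the sum in (21) is at least
$$\frac{1-C/\mu}{\sqrt{2\pi\mu}}\cdot\frac{1-4/V}{1-e^{-y}}\ge\frac{1-C/V}{\sqrt{2\pi V}}.\qquad∎$$

## 5. Illustration of the gain

Take $b=1800$, so that $\sigma=60$ and the Gaussian zone is $0<x\le3600$. Condition (11) holds for $103\le x\le3497$.

| $x$ | 120 | 180 | 300 | 600 |
|---|---|---|---|---|
| bound of Theorem A | $0.135$ | $0.0111$ | $3.73\cdot10^{-6}$ | $1.93\cdot10^{-22}$ |
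| exact value $T(x,b)$ | $0.0228$ | $0.00135$ | $2.87\cdot10^{-7}$ | $7.62\cdot10^{-24}$ |

In the exponential zone, the jump sizes $y=1,2,4$ correspond to $x/b\approx2.39,\ 2.91,\ 4.32$. For the same $b$, the main term in Theorem 3 is smaller than the bound of Theorem A by the factors $\sqrt{2\pi V}\approx131,\ 119,\ 110$.

## 6. Conclusion

Under condition (2), which is weaker than the hypothesis of Theorem A, we have obtained the following.

* The bound of Theorem A is multiplied, for every $x>0$, by an explicit factor less than $1$ (Theorem 1).
* On the explicit range (11), the best possible bound is the normal tail (Theorem 2). This range is the whole Gaussian zone except for two end pieces, and the normal tail is not a valid bound much beyond it (Proposition 1).
* In both zones, the best possible bound is $e^{-I}(2\pi V)^{-1/2}(1+O(1/V))$ (Theorem 3).

In particular, for $\sigma\ge101$, the function $T$ is known exactly for $200\ln\sigma\le x\le\sigma^2-101$, and up to a relative error $O(1/b)$ for all larger $x$.

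The constants $6$ and $100$ are not claimed to be optimal, and the constant in Theorem 3 has not been computed. We have not determined whether Poisson laws are exactly extremal in the exponential zone.
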